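# A short proof of the bias and variance expansions for marginal penalized splines with clustered data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen, Wang, Paik and Choi (2013) expanded the pointwise bias and variance of the penalized spline generalized estimating equation (GEE) estimator in a small knots and a large knots scenario. We prove both scenarios by one elementary argument, for the derivative penalty and for the truncated polynomial penalty. We assume a fixed cluster size and a regular design. For the bias expansions we also assume slowly varying knot spacings and an interior point. The penalized Gram matrix is a band matrix plus a matrix with small entries, and one identity then bounds every entry of its inverse. The proof uses no earlier result on spline regression and no eigenvalue asymptotics. Examples show that the small knots bias expansion can fail when the conditions on the design, the spacings or the point are relaxed. For the derivative penalty, we also extend the large knots scenario to any larger smoothing parameter of order at most the sample size.

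**Key words:** Penalized spline; GEE; Longitudinal data; Band matrix; Bernoulli polynomial

## 1 Introduction

Repeated measurements on a subject are usually correlated. A marginal model allows for this through a working covariance matrix, which need not be the true one. Theorem 1 of Chen et al. (2013) describes how this matrix, the number of knots and the smoothing parameter enter the pointwise bias and variance of a penalized spline fit.

The theorem belongs to a long line of work. Barrow and Smith (1978) identified a Bernoulli polynomial as the leading error in spline approximation. Zhou et al. (1998) used it to find the local bias of regression splines, and Zhu et al. (2008) treated regression splines with a working covariance. For independent data, Claeskens et al. (2009) added the penalty and found the two scenarios, and Xiao (2019) derived local bias and variance for three kinds of penalty. Xiao (2020) obtained convergence rates for functional data. Huang and Su (2021) obtained $L_2$ rates in general models from the eigenvalues of the penalty.

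In this work we prove the theorem directly from textbook properties of B-splines. The argument makes three economies.

1. A single entrywise bound on an inverse matrix handles the correlation, the penalty and the boundary together. The unpenalized estimator needs no separate analysis.
2. The two scenarios share one proof, since the small knots expansions remain valid under the large knots hypothesis. The spectrum of the penalty is never needed.
3. The Bernoulli term follows from Taylor's formula and the fact that B-splines sum to one, so the Barrow–Smith theorem is not invoked.

Several ingredients are due to others. The polynomial argument for inverses of band matrices is that of Demko et al. (1984). The Bernoulli correction is due to Barrow and Smith (1978). Writing the bias as this correction minus its projection follows Zhou et al. (1998) and Cattaneo et al. (2020). Separating the local part of the estimating equation from the within-subject part parallels the equivalent kernel analysis of Lin et al. (2004).

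The appendix of Chen et al. (2013), which holds their proof and their conditions A1–A4, was not available to us, so we could not compare either with ours line by line. We state our conditions in full. They are of the kind used by Zhou et al. (1998) and Zhu et al. (2008), and Remark 3 shows that the restrictive ones cannot simply be dropped.

Section 2 sets out the model and the conditions. Section 3 states the results, and section 4 gives a brief discussion. The proofs are in the appendix, where sections A.1 and A.2 contain the whole proof of the main theorem.

### 1.1 Motivating example: independent uniform covariates

Suppose that a subject's covariates are independent and uniform on $[0,1]$. Let $B$ be the vector of B-splines on $K$ equally spaced knots, and let $V^{-1}=(v^{st})$ be the inverse working covariance. The limiting Gram matrix is

$$G=\Big(\sum_s v^{ss}\Big)\int BB^T+\Big(\sum_{s\ne t}v^{st}\Big)\int B\int B^T .$$

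The first term is banded, with entries $O(K^{-1})$. The second is full, with entries $O(K^{-2})$. In general both have norm of order $K^{-1}$, so the second is not a small perturbation in norm. Nevertheless it changes each entry of the inverse by only $O(1)$, while the diagonal entries have order $K$. Lemma 2 proves this in general.

## 2 Marginal model and penalized spline smoothing

### 2.1 The estimator

Let $Y_i=(Y_{i1},\dots,Y_{im})^T$, $i=1,\dots,n$, be observed at nonrandom points $X_{is}\in[a,b]$, with

$$E(Y_{is})=f(X_{is}),\qquad \operatorname{cov}(Y_i)=\Sigma .$$

Knots $a=\tau_0<\dots<\tau_{K+1}=b$ divide $[a,b]$ into cells $I_i=[\tau_i,\tau_{i+1})$, the last one closed. Let $\delta_i$ be the length of $I_i$ and let $\delta=\max_i\delta_i$. Let $S$ be the space of splines of degree $p$ with these knots, and let $B=(B_{-p},\dots,B_K)^T$ be its B-spline basis.

The penalty $J$ is one of two forms. The *derivative penalty* is

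$$J(u,v)=\int_a^b u^{(q)}v^{(q)},\qquad 1\le q\le p .$$

The *truncated polynomial penalty* is

$$J(u,v)=\frac1{(p!)^2}\sum_{i=1}^K[u^{(p)}]_i\,[v^{(p)}]_i,\qquad q=p+1,$$

where $[g]_i$ is the jump of $g$ at $\tau_i$. In the truncated polynomial basis the latter has matrix $\operatorname{diag}(\mathbf 0_{p+1},\mathbf 1_K)$. The fitted curve and all terms in Theorem 1 are unchanged by a change of basis, so we use B-splines throughout and put $D_q=(J(B_j,B_l))$.

Write $\mathbf B_i=[B(X_{i1}),\dots,B(X_{im})]^T$. With working covariance $V$ and smoothing parameter $\lambda\ge0$, the estimator is

$$\widehat f(x)=B^T(x)\Big(\sum_i\mathbf B_i^TV^{-1}\mathbf B_i+\lambda D_q\Big)^{-1}\sum_i\mathbf B_i^TV^{-1}Y_i .$$

### 2.2 Conditions

Let $Q_{n,s}$ and $Q_{n,st}$ be the empirical distribution functions of $X_{is}$ and of $(X_{is},X_{it})$, $s\neq t$.

**C1.** $K\to\infty$ and $\delta/\min_i\delta_i$ is bounded. Thus $\delta\asymp K^{-1}$.

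**C2.** There are distributions $Q_s$ on $[a,b]$ and $Q_{st}$ on $[a,b]^2$, with continuous densities $\rho_s>0$ and $\rho_{st}$, such that

$$\sup|Q_{n,s}-Q_s|=o(K^{-1}),\qquad \sup|Q_{n,st}-Q_{st}|=o(K^{-2}).$$

**C3.** Subjects are independent, $m$, $\Sigma$ and $V$ are fixed, and $V$ is positive definite.

**C4.** $\max_i|\delta_{i+1}-\delta_i|=o(K^{-1})$, and the point $x$ satisfies $K\min(x-a,b-x)\to\infty$. Every fixed $x\in(a,b)$ qualifies.

## 3 Asymptotic properties

For a symmetric $m\times m$ matrix $A=(a_{st})$, define

$$\langle u,v\rangle_n^A=\frac1n\sum_{i=1}^n\sum_{s,t}a_{st}\,u(X_{is})v(X_{it}),$$

$$\langle u,v\rangle^A=\sum_sa_{ss}\int uv\rho_s+\sum_{s\ne t}a_{st}\iint u(y)v(z)\rho_{st}(y,z)\,dy\,dz .$$

We omit the superscript when $A=V^{-1}$. Put $W=V^{-1}\Sigma V^{-1}$ and

$$\alpha=\frac\lambda n,\quad K_q=\alpha K^{2q},\quad G=(\langle B_j,B_l\rangle),\quad U=(\langle B_j,B_l\rangle^W),\quad H=G+\alpha D_q .$$

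Let $P_r$ be the $r$th Bernoulli polynomial, and let $s_f=B^T\beta$ be a best uniform approximation to $f$ from $S$. The approximation bias and the shrinkage bias are

$$b_a(x)=-\frac{f^{(p+1)}(x)}{(p+1)!}\,\delta_i^{p+1}P_{p+1}\Big(\frac{x-\tau_i}{\delta_i}\Big)\quad(x\in I_i),\qquad b_\lambda(x)=-\alpha B^T(x)H^{-1}D_q\beta .$$

**Theorem 1** (Chen et al. 2013). *Let C1–C4 hold and let $f\in C^{p+1}[a,b]$.*

*1. If $K_q=o(1)$, or more generally if $K_q=O(1)$, then*

$$E[\widehat f(x)]-f(x)=b_a(x)+b_\lambda(x)+o(K^{-(p+1)})+o(\alpha K^q),\tag{1}$$

$$\operatorname{var}[\widehat f(x)]=n^{-1}B^T(x)H^{-1}UH^{-1}B(x)+o(K/n),\tag{2}$$

$$\operatorname{MSE}[\widehat f(x)]=O(K/n)+O(K^{-2(p+1)})+O(\alpha^2K^{2q}).\tag{3}$$

*The MSE is $O(n^{-(2p+2)/(2p+3)})$ when $K\asymp n^{1/(2p+3)}$ and $\lambda=O(n^\gamma)$ with $\gamma\le(p+2-q)/(2p+3)$.*

*2. If $\lambda>0$ and $K_q=O(1)$, then*

$$E[\widehat f(x)]-f(x)=b_a(x)+b_\lambda(x)+o(K^{-q})+o(\alpha^{1/2}),\tag{4}$$

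$$\operatorname{var}[\widehat f(x)]=n^{-1}B^T(x)H^{-1}UH^{-1}B(x)+o(n^{-1}\alpha^{-1/(2q)}),\tag{5}$$

$$\operatorname{MSE}[\widehat f(x)]=O(n^{-1}\alpha^{-1/(2q)})+O(K^{-2q})+O(\alpha).\tag{6}$$

*The MSE is $O(n^{-2q/(2q+1)})$ when $K\asymp n^{1/(2q+1)}$ and $\lambda=O(n^{1/(2q+1)})$.*

The proof is in sections A.1 and A.2.

**Remark 1.** *The original statement writes $K=O(\cdot)$ in the two rate claims, where the exact order is needed. Its displayed formula for $\beta$ carries an extra factor $1/n$. We follow its description of $\beta$ as the coefficient vector of $s_f$.*

**Remark 2.** *Condition C4 serves only to identify the term $b_a$. Without it, the proof gives (1) with $O(K^{-(p+1)})$ in place of $o(K^{-(p+1)})$. Hence (2), (3), (5), (6) and both rates hold uniformly on $[a,b]$ under C1–C3, and so does (4) when $q\le p$.*

**Remark 3.** *Expansion (1) can fail if either half of C4 is removed, or if $o(K^{-2})$ in C2 is weakened to $O(K^{-2})$. Section A.4 gives an example of each failure.*

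The large knots scenario of Claeskens et al. (2009) also allows $K_q\to\infty$. This case lies outside Theorem 1, and the next result covers it.

**Theorem 2.** *Let C1–C3 hold, let $f\in C^{p+1}[a,b]$, and let $J$ be the derivative penalty. If $K_q$ is bounded away from zero and $\lambda=O(n)$, then (4)–(6) hold uniformly in $x\in[a,b]$.*

The proof is in section A.3.

## 4 Discussion

The proof shows why the leading approximation bias does not involve the working covariance. The Bernoulli term has mean zero on each cell, so the within-subject cross terms average it out. It is also nearly orthogonal to each interior B-spline, so the local terms do not detect it. Only $2p$ boundary B-splines remain, and they have negligible influence at an interior point.

We use the fixed cluster size and the bounded pair densities to make the non-banded entries of $G$ small. Growing clusters and generalized outcomes are not covered.

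## Appendix

For a function, a vector and a matrix, $\|\cdot\|$ denotes the supremum norm, the largest absolute entry and the largest absolute row sum. The symbol $\|\cdot\|_2$ denotes the $L_2$, Euclidean and spectral norms. A symmetric matrix satisfies $\|A\|_2\le\|A\|$. Constants $c,C>0$ do not depend on $n$, which is taken to be large.

We use the following standard facts. Set $\tau_j=a$ for $j<0$ and $\tau_j=b$ for $j>K+1$.

* The $B_j$ are nonnegative, sum to one, and have supports $[\tau_j,\tau_{j+p+1}]$. Away from its knots, a B-spline with distinct knots depends continuously on them (Schumaker 1981, chapter 4).
* There are linear functionals $\mu_j$ with $\mu_j(B^T\theta)=\theta_j$ such that $\mu_j(g)^2$ is at most $C$ times the average of $g^2$ over $\operatorname{supp}B_j$ (Schumaker 1981, Theorem 4.41). With C1 and Jensen's inequality, this gives
$$|\mu_j(g)|\le C\sup_{\operatorname{supp}B_j}|g|,\qquad \|B^T\theta\|_2^2\asymp\delta\|\theta\|_2^2.\tag{7}$$
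* On a cell, a polynomial $u$ of bounded degree satisfies Markov's inequality $\sup|u'|\le CK\sup|u|$.
* $P_0=1$, and for $r\ge1$ we have $P_r'=rP_{r-1}$ and $\int_0^1P_r=0$. Hence $P_r(0)=P_r(1)$ for $r\ge2$.

The entries of $D_q$ vanish for $|j-l|>p+1$. By Markov's inequality they are $O(K^{2q-1})$ for the derivative penalty and $O(K^{2p})$ for the truncated polynomial penalty. In both cases,

$$\|D_q\|=O(K^{2q-1})\quad\text{and}\quad\|D_q\|=O(K^{p+q-1}).\tag{8}$$

Define $G_n$, $U_n$ and $H_n$ as $G$, $U$ and $H$, but with the empirical forms. Write $\langle B,u\rangle$ for the vector with entries $\langle B_j,u\rangle$. Then

$$E[\widehat f(x)]=B^T(x)H_n^{-1}\langle B,f\rangle_n,\qquad \operatorname{var}[\widehat f(x)]=n^{-1}B^T(x)H_n^{-1}U_nH_n^{-1}B(x).\tag{9}$$

### A.1 Three lemmas

Conditions C1–C3 are assumed throughout.

**Lemma 1.** *Fix $A$. Uniformly in $u$:*

*(a) $\|\langle B,u\rangle_n^A\|=O(\delta)\|u\|$ for bounded $u$;*

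*(b) $\|\langle B,u\rangle^A_n-\langle B,u\rangle^A\|=o(\delta)\|u\|$ if $u$ is a polynomial of degree at most $p+1$ on each cell.*

*Consequently,*

$$\|G_n-G\|+\|U_n-U\|=o(\delta),\qquad\|G\|+\|U\|=O(\delta),\qquad G\succeq c\delta I.\tag{10}$$

*Proof.* By C2, $Q_{n,s}-Q_s$ gives every interval mass $o(\delta)$, and $Q_{n,st}-Q_{st}$ gives every rectangle mass $o(\delta^2)$. In particular $Q_{n,s}$ gives $\operatorname{supp}B_j$ mass $O(\delta)$, which proves (a).

On $I_i$, a polynomial $g$ of bounded degree can be written as

$$g(y)=g(\tau_i)+\int_{I_i}g'(z)1\{y>z\}\,dz .$$

This is a mixture of indicators of intervals, with total absolute weight at most $C\sup_{I_i}|g|$. In the $j$th entry of (b), a term with $s=t$ therefore has error $o(\delta)\|u\|$ on each of $O(1)$ cells. A term with $s\ne t$ has error $o(\delta^2)\|u\|$ on each of $O(K)$ pairs of cells. This proves (b).

Taking $u=\sum_l\pm B_l$, for which $\|u\|\le1$, gives the row sum bounds in (10). Finally, $V^{-1}\succeq cI$, so (b) with $A=I$ and (7) give

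$$G_n\succeq c\,(\langle B_j,B_l\rangle_n^I)\succeq c\int BB^T\sum_s\rho_s-o(\delta)I\succeq c'\delta I .$$

The lower bound passes to $G$ because $\|G_n-G\|=o(\delta)$. ∎

**Lemma 2.** *If $K_q=O(1)$, there is a constant $\eta\in(0,1)$ such that*

$$|(H^{-1})_{jl}|\le C(K\eta^{|j-l|}+1).\tag{11}$$

*Consequently, $\|H^{-1}\|=O(K)$ and $\|H_n^{-1}-H^{-1}\|=o(K)$.*

*Proof.* Write $H=L+N$, where

$$L=\int BB^T\sum_sv^{ss}\rho_s+\alpha D_q$$

and $N$ collects the double integrals. The entries of $N$ are $O(\delta^2)$. The matrix $L$ has bandwidth at most $p+1$, and (7) and (8) give $c\delta I\preceq L\preceq C\delta I$ with $c<C$.

Put $R=I-L/(C\delta)$. Then $\|R\|_2\le1-c/C$ and $L^{-1}=(C\delta)^{-1}\sum_{k\ge0}R^k$. Since $(R^k)_{jl}=0$ when $k(p+1)<|j-l|$, summing the remaining terms gives

$$(L^{-1})_{jl}=O(K\eta^{|j-l|}),\qquad\eta=(1-c/C)^{1/(p+1)} .$$

In particular, $\|L^{-1}\|=O(K)$.

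Hence $F=NL^{-1}$ has entries $O(\delta)$ and columns of Euclidean norm $O(\delta^{1/2})$. Insert the transpose of the identity $H^{-1}=L^{-1}-H^{-1}F$ into its right side:

$$H^{-1}=L^{-1}-L^{-1}F+F^TH^{-1}F .$$

The entries of the second term are $O(K\delta)=O(1)$. Since $H\succeq G\succeq c\delta I$, those of the third are $O(\delta^{1/2}K\delta^{1/2})=O(1)$. This proves (11).

Summing over a row gives $\|H^{-1}\|=O(K)$. By (10), $\|H^{-1}(H_n-H)\|=o(1)$, and a Neumann series gives the last claim. ∎

Now freeze the derivative in $b_a$. Put $c_i=f^{(p+1)}(\tau_i)$ and

$$\psi(y)=-\frac{c_i\delta_i^{p+1}}{(p+1)!}P_{p+1}\Big(\frac{y-\tau_i}{\delta_i}\Big),\qquad y\in I_i .$$

Then $\|\psi\|=O(\delta^{p+1})$ and $\|\psi-b_a\|=o(\delta^{p+1})$.

**Lemma 3.** *Let $f\in C^{p+1}[a,b]$ and $\max_i|\delta_{i+1}-\delta_i|=o(\delta)$.*

*(a) There is $s^*\in S$ with $\|s^*-f-\psi\|=o(\delta^{p+1})$.*

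*(b) $\langle B_j,\psi\rangle=o(\delta^{p+2})$ uniformly in $0\le j\le K-p$.*

*Without the condition on the spacings, (a) holds with $O$ in place of $o$.*

*Proof.* (a) Let $g=f+\psi$. Inside the cells, $g^{(p+1)}=f^{(p+1)}-c_i=o(1)$ uniformly. For $0\le r<p$ we have $P_{p+1-r}(0)=P_{p+1-r}(1)$, so

$$|[g^{(r)}]_i|\le C\,|c_i\delta_i^{p+1-r}-c_{i-1}\delta_{i-1}^{p+1-r}|=o(\delta^{p+1-r}).$$

This is the only use of the spacing condition in (a). Without it, the bound is $O(\delta^{p+1-r})$.

On $\omega_i=[\tau_{i-p},\tau_{i+p+1}]$, Taylor's formula with jumps reads

$$g(y)=T(y)+\sum_{\tau_l}\sum_{r=0}^p[g^{(r)}]_l\frac{(y-\tau_l)_+^r}{r!}+\int_{\tau_{i-p}}^y\frac{(y-z)^p}{p!}g^{(p+1)}(z)\,dz .$$

Here $T$ is a polynomial of degree at most $p$, and $\tau_l$ runs over the $O(1)$ interior knots in $(\tau_{i-p},\tau_{i+p+1}]$. The polynomial $T$ and the terms with $r=p$ form a spline $s_i\in S$. All other terms are $o(\delta^{p+1})$.

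Set $s^*=\sum_j\mu_j(g)B_j$. Every $B_j$ that is nonzero on $I_i$ is supported in $\omega_i$. On $I_i$, therefore, (7) gives

$$s^*-g=\sum_j\mu_j(g-s_i)B_j-(g-s_i)=o(\delta^{p+1}),$$

uniformly in $i$.

(b) The function $\psi$ has mean zero on each cell, and $\rho_{st}$ is uniformly continuous. Hence $\int\psi(z)\rho_{st}(y,z)\,dz=o(\delta^{p+1})$ uniformly in $y$, and the terms with $s\ne t$ are $o(\delta^{p+2})$. Each $\rho_s$ varies by $o(1)$ on $\operatorname{supp}B_j$, so it remains to show that $\int B_j\psi=o(\delta^{p+2})$.

Substitute $y=\tau_j+\delta_jt$. Along any sequence of indices $0\le j\le K-p$, the rescaled knots of $B_j$ tend to $0,1,\dots,p+1$. Let $M$ be the B-spline with these integer knots. By bounded convergence,

$$\delta_j^{-(p+2)}\int B_j\psi=-\frac{c_j}{(p+1)!}\int_0^1P_{p+1}(t)\sum_{k=0}^pM(t+k)\,dt+o(1).$$

The sum equals one, so the integral is zero. ∎

### A.2 Proof of Theorem 1

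Assume only that $K_q=O(1)$. We use $|B^T(x)\theta|\le\|\theta\|$ repeatedly.

*Variance.* By (10) and Lemma 2,

$$\|H^{-1}UH^{-1}\|=O(K),\qquad\|H_n^{-1}U_nH_n^{-1}-H^{-1}UH^{-1}\|=o(K).$$

With (9), this proves (2) and shows that the variance is $O(K/n)$.

*Bias.* Let $s^*=B^T\theta^*$ be the spline of Lemma 3. Since $\langle B,s^*\rangle_n=G_n\theta^*$, (9) gives

$$E[\widehat f(x)]-f(x)=(s^*-f)(x)+B^T(x)H_n^{-1}\{\langle B,f-s^*\rangle_n-\alpha D_q\theta^*\}.\tag{12}$$

By Lemma 1(a), the first vector in braces is $O(\delta^{p+2})$ and equals $-\langle B,\psi\rangle_n+o(\delta^{p+2})$.

For the second, let $T$ be the Taylor polynomial of $f$ of degree $q-1$ at $\tau_j$. The penalty annihilates $T$, so

$$(D_q\theta^*)_j=\sum_{|l-j|\le p+1}(D_q)_{jl}\,\mu_l(s^*-T).$$

Within distance $O(\delta)$ of $\tau_j$ we have $s^*-T=O(\delta^q)$. Hence (7) and (8) give $\|D_q\theta^*\|=O(K^{q-1})$. Also, $\|s_f-s^*\|\le2\|f-s^*\|=O(\delta^{p+1})$, so (7) and (8) give $\|D_q(\beta-\theta^*)\|=O(K^{q-2})$.

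By Lemma 2 we may therefore replace $H_n$ by $H$ and $\theta^*$ by $\beta$ in (12). Uniformly on $[a,b]$, we obtain $b_\lambda=O(\alpha K^q)$ and

$$E[\widehat f(x)]-f(x)=b_a(x)+b_\lambda(x)-B^T(x)H^{-1}\langle B,\psi\rangle_n+o(\delta^{p+1})+o(\alpha K^q).\tag{13}$$

It remains to bound the third term. By Lemmas 1(b) and 3(b), the entries $\langle B_l,\psi\rangle_n$ with $0\le l\le K-p$ are $o(\delta^{p+2})$, so together they contribute $o(\delta^{p+1})$. The other $2p$ entries are $O(\delta^{p+2})$. If $l$ is one of these and $B_j(x)\ne0$, then $|j-l|\to\infty$ by C4, and (11) gives $(H^{-1})_{jl}=o(K)$. These entries also contribute $o(\delta^{p+1})$. This proves (1), and (3) follows.

Without C4, the terms of (12) that involve $s^*-f$ are still $O(\delta^{p+1})$, and the penalty term is treated in the same way. This justifies Remark 2.

*Part 2.* Since $K_q=O(1)$ and $q\le p+1$,

$$K=O(\alpha^{-1/(2q)}),\qquad\alpha K^q=(\alpha K_q)^{1/2}=O(\alpha^{1/2}),\qquad K^{-(p+1)}\le K^{-q}.$$

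Thus (1)–(3) imply (4)–(6).

*Rates.* Both stated choices of $K$ and $\lambda$ have $K_q=O(1)$. Substituting them in (3) gives the two rates. ∎

### A.3 Proof of Theorem 2

We use the penalized norm that is customary for smoothing splines (see Shang and Cheng 2013; Huang and Su 2021). Put $h=\alpha^{1/(2q)}$, so that $c\delta\le h\le C$, and let $\|v\|_h^2=\|v\|_2^2+h^{2q}\|v^{(q)}\|_2^2$. Sobolev's inequality, rescaled to subintervals of length of order $h$, gives

$$\|v^{(r)}\|\le Ch^{-r-1/2}\|v\|_h,\qquad v\in S,\quad 0\le r<q.\tag{14}$$

By (7) and (10), both $\langle v,v\rangle+\alpha J(v,v)$ and its empirical version are of exact order $\|v\|_h^2$ on $S$. Moreover, $|\langle u,v\rangle_n-\langle u,v\rangle|=o(1)\|u\|_2\|v\|_2$ on $S$, and likewise with $W$.

Let $k=B^TH^{-1}B(x)$ and $k_n=B^TH_n^{-1}B(x)$. For all $v\in S$,

$$\langle k,v\rangle+\alpha J(k,v)=v(x)=\langle k_n,v\rangle_n+\alpha J(k_n,v).\tag{15}$$

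Taking $v=k$ and using (14) gives $\|k\|_h=O(h^{-1/2})$. For $d=k_n-k$, (15) gives

$$\langle d,d\rangle_n+\alpha J(d,d)=\langle k,d\rangle-\langle k,d\rangle_n,$$

so $\|d\|_h=o(h^{-1/2})$. It follows that

$$n\operatorname{var}[\widehat f(x)]=\langle k_n,k_n\rangle^W_n=\langle k,k\rangle^W+o(h^{-1})=O(h^{-1}),$$

which proves (5).

By (9) and (15),

$$E[\widehat f(x)]-s_f(x)=\langle k_n,f-s_f\rangle_n-\alpha J(k,s_f)-\alpha J(d,s_f).$$

Lemma 3 gives $\|f-s_f\|=O(\delta^{p+1})$. By the Cauchy–Schwarz inequality, the first term is $O(h^{-1/2}\delta^{p+1})$, which is $o(\delta^q)$ because $q\le p$. The functions $s_f-f$ and $b_a$ are also $o(\delta^q)$.

Taylor's formula and Markov's inequality on each cell give $\|(s_f-f)^{(q)}\|=O(\delta)$. Since $f\in C^{q+1}$, one integration by parts gives $|\int v^{(q)}f^{(q)}|\le C\|v^{(q-1)}\|$. By (14), for $v\in S$,

$$\alpha|J(v,s_f)|\le Ch^{2q}\big(\|v^{(q-1)}\|+\delta\|v^{(q)}\|_2\big)\le C'h^{q+1/2}\|v\|_h .$$

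Hence $b_\lambda(x)=-\alpha J(k,s_f)=O(h^q)$ and $\alpha J(d,s_f)=o(h^q)$. Since $h^q=\alpha^{1/2}$, this proves (4) and (6). ∎

### A.4 Examples for Remark 3

Take $[a,b]=[0,1]$, $\lambda=0$, $f(y)=y^{p+1}$ and uniform limiting densities. Let $n$ grow fast enough, relative to $K$, for the designs below to exist.

*Uneven spacings.* Let $p=1$, and let the cell lengths alternate between $\delta$ and $\delta/2$. Then $b_a$ jumps by $\delta^2/8$ in absolute value at every interior knot, whereas $E[\widehat f]-f$ is continuous. So (1) cannot hold on both sides of a knot.

*An end point.* Let $p=2$, $m=1$ and $V=1$, with equal spacings. The polynomial $P_4$ is orthogonal to linear functions on $[0,1]$, and $P_4(0)=-1/30$. One integration by parts therefore gives $\int B\psi=\delta^4\{B(1)-B(0)\}/120$. By (13) and Lemma 1(b), the bias at $0$ is

$$\frac{\delta^4}{120}B^T(0)G^{-1}\{B(0)-B(1)\}+o(\delta^3).$$

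By (10) and (11), $B^T(0)G^{-1}B(0)\asymp K$ and $B^T(0)G^{-1}B(1)=O(1)$. The bias thus has exact order $\delta^3$, although $b_a(0)=0$.

*A less regular design.* Let $p=1$, $m=2$ and $v^{12}\ne0$, with equal spacings, and fix $x\in(0,1)$. Choose $j$ with $B_j(x)\ge1/2$ and put $\phi=B_j-B_{j+2}$, so that $\int\phi=0$ and $\phi(x)\ge1/2$. Let $Q_{n,12}$ be within $o(K^{-2})$ of the distribution with density

$$1-\delta^{-2}\phi(y)\psi(z).$$

This distribution has uniform marginals, and its distribution function is within $O(K^{-2})$ of the uniform one.

Here $\psi$ is orthogonal to $S$. Applying Lemma 1(b) with the displayed density shows that $\|G_n-G\|=o(\delta)$ still holds, and hence so does (13). Since $\int_0^1P_2^2=1/180$, it also gives

$$\langle B,\psi\rangle_n=-\frac{v^{12}\delta^2}{180}\int B\phi+o(\delta^3).$$

Finally, $\phi\in S$ and $\langle B,\phi\rangle=(v^{11}+v^{22})\int B\phi$. The bias at $x$ is therefore

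$$b_a(x)+\frac{v^{12}\phi(x)\,\delta^2}{180(v^{11}+v^{22})}+o(\delta^2),$$

so (1) fails.
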